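\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title[Rough volatility from two desks]{Two Market Makers with One Horizon Can Produce Rough Volatility Through the Shape of the Order Book}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

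\begin{abstract}
Microscopic derivations of rough volatility usually start from order flow with a power-law memory. In a recent model of market makers that take gradient steps, this memory comes from an unbounded number of desks with distinct horizons, and the limit is taken with the contribution of the order book frozen. We show that two desks with one common horizon suffice, with nothing frozen. Orders that the mid price reaches are reflected there, and a ladder of such orders stores the past on many time scales. For every $H\in(0,1/2)$ we construct nearly unstable markets in which the fluctuation of the mid price converges to a martingale whose volatility has Hurst parameter exactly $H$. The volatility is an explicit functional of the convex minorant of a Brownian motion, and its law determines the limiting shape of the ladder. The construction uses a monotone mid price and an imbalance between the targets of the desks that diverges, though arbitrarily slowly. This divergence is necessary for two desks that ignore trends and act so rarely that the mid price settles between actions. For such desks and bounded imbalance, every continuous scaling limit of the accumulated variance has a derivative that is H\"older continuous of every order below $1/2$.
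\end{abstract}
\maketitle

\section{Introduction}

Estimates of volatility in many markets have a Hurst parameter well below $1/2$ \cite{GJR18}. The standard explanation is order flow that is nearly unstable and whose kernel has a power-law tail \cite{EFR18,JR16}. Ramachandran \cite{Ram26} obtains such a kernel from market makers, or desks, that move their orders toward targets by gradient steps. The limit theorem there needs a number of desks that tends to infinity, with volumes that follow a power law in their lookback horizons. It also freezes the effect of each update on the book at its average. With a single horizon, the simulations of \cite[Section~6.3]{Ram26} give a Hurst parameter close to $1/2$. This suggests that distinct horizons are the source of roughness.

In this work we show that the same protocol can produce rough volatility with one horizon and two desks, the smallest number it allows. We use a feature of the protocol that \cite[Assumption~3.3(b)]{Ram26} switches off. An order reached by the mid price stays at distance zero, called the touch, until its desk moves it. When the mid price rises steadily, the distance of such an ask behaves like the workload of a queue whose drift $-\mu$ is set by its target. All asks of a desk see the same noise. A ladder of targets with volume profile $\rho$ therefore records
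\begin{equation}\label{eq:Y}
 Y_u=\int_0^\infty\max_{0\le v\le u}\bigl(W_u-W_v-\mu(u-v)\bigr)\,\rho(d\mu),
\end{equation}
where $W$ is a Brownian motion and $u$ counts actions.

Without any self-excitation, $Y$ already describes the small fluctuations of the log-variance (Corollary~\ref{cor:small}). Self-excitation with one short horizon, tuned close to instability, amplifies them to order one. The squared volatility in the limit is then the solution of
\begin{equation}\label{eq:V}
 V_t=\frac{1}{1+Y_{A_t}},\qquad A_t=\int_0^tV_{t'}\,dt'
\end{equation}
(Theorem~\ref{thm:main}). For $\rho(d\mu)=\mu^{-2H}d\mu$ with $H\in(0,1/2)$, the $q$-th absolute moments of the increments of $\ln V$ along a path scale with the exponent $qH$ (Theorem~\ref{thm:exact}). A power law thus remains an input, but it describes where one desk places its orders. As in \cite[Corollary~5.12]{Ram26}, volatility refers to the unpredictable part of the moves of the mid price. The mid price itself is monotone in our markets.

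The amplification uses targets whose imbalance tends to infinity, at a rate that may be arbitrarily slow. We prove a matching lower bound for two desks that ignore trends, in the limit where the mid price settles between actions. If the imbalance is bounded, no choice of ladders, step size, horizon or self-excitation gives a limit rougher than Brownian motion (Theorem~\ref{thm:lower}). We do not prove this bound for more desks or for frequent actions.

\subsection{Related literature}
Three lines of research are closest to ours.

\runin{Rough volatility from order flow}
Nearly unstable Hawkes processes have a square-root diffusion as their limit when the kernel has a finite mean \cite{JR15}, and a rough limit when it has a suitable heavy tail \cite{EFR18,JR16}. Later work proves convergence of the intensity itself \cite{HXZ23}, adds an order book \cite{CLY24}, and enlarges the class of limits \cite{GPR26,WWZ26}. These rough limits, like that of \cite{Ram26}, rest on a heavy-tailed kernel. Our kernel is a single exponential. The result of \cite{JR15} does not apply because the sizes of the updates depend on the book.

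\runin{Superpositions}
Sums of Ornstein--Uhlenbeck processes with one common noise represent fractional processes \cite{AE19,CC98}. Formula \eqref{eq:Y} uses the same idea, with reflection in place of mean reversion and $\mu^{-2}$ as the time scale. Sums of threshold elements also occur in market models with hysteresis \cite{KLMR14}.

\runin{Queues and convex minorants}
Our asks follow Lindley's recursion \cite{Lin52}. For a power law $\rho$, the variable $Y_u$ is an energy of the convex minorant of $W$. The minorant is described in \cite{Gro83}, and the growth of such energies is studied in \cite{LN23,Nik25}. We need instead their regularity in the endpoint $u$. Our lower bound uses the link between order-preserving and nonexpansive maps \cite{CT80} and the resampling method of \cite{Wu05}.

\subsection{Outline}
Section~\ref{sec:setting} states the protocol and its limit of rare actions, and Section~\ref{sec:stability} proves two stability estimates for the book. Section~\ref{sec:ladder} constructs the ladder, from which Section~\ref{sec:rough} derives rough volatility. Section~\ref{sec:lower} contains the lower bound.

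\section{Setting: two desks on the order book}\label{sec:setting}

We first recall the protocol (Section~\ref{sec:protocol}). We then write it in terms of the gaps between orders and targets (Section~\ref{sec:gaps}) and let the actions become rare (Section~\ref{sec:rare}).

\subsection{The market protocol}\label{sec:protocol}
A \emph{two-desk market} is the protocol of \cite[Section~2]{Ram26} with one cluster, one desk per side and no lean with the trend. In the notation used there, $K=N=1$ and $\Pi=0$, with units $\ell=h=1$. Its parameters are $c\in(0,1/2]$, a step size $\gamma\in(0,1)$, a horizon $T>1$, a base probability $p_0>0$ and a sensitivity $\beta\ge0$.

Each desk holds $L$ orders of volume $1/L$. The asks lie at distances $x_j\ge0$ from the mid price and have targets $x_j^*\ge0$. The bids have distances $y_j\ge0$ and targets $y_j^*\ge0$. The volumes near the mid price are
\[
 Z^+=\frac1L\sum_je^{-x_j},\qquad Z^-=\frac1L\sum_je^{-y_j}.
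\]
All orders start at their targets, and $U=I_{-1}=0$. Step $s=0,1,\dots$ has three parts.
\begin{enumerate}[label=(\roman*)]
\item The mid price moves by $\theta_s=c(Z^--Z^+)$. The distances become $(x_j-\theta_s)^+$ and $(y_j+\theta_s)^+$.
\item The estimate $U$ of activity becomes $U+(I_{s-1}-U)/T$.
\item Each desk acts independently with probability $p(s)=\min\{p_0+\beta U,1\}$. An acting desk moves each of its orders a fraction $\gamma$ of the way to its target. If these moves change $Z^\pm$ by $\Delta Z^\pm$, the size of the updates is $I_s=c|\Delta Z^+|+c|\Delta Z^-|$.
\end{enumerate}
Let $\cF_s$ be the information just before part (iii) of step $s$. The \emph{fluctuation of the mid price} is the sum of the variables $\tilde\theta_{s+1}=\theta_{s+1}-\E[\theta_{s+1}\mid\cF_s]$.

\subsection{Gaps and balance}\label{sec:gaps}
Let $Z^\pm_*$ be the values of $Z^\pm$ at the targets. The \emph{imbalance} of the market is
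\[
 D=\bigl|\ln(Z_*^-/Z_*^+)\bigr|.
\]
If $D=0$, nothing moves. By symmetry we assume $Z_*^->Z_*^+$ throughout. The gaps to the targets are $a_j=x_j^*-x_j$ and $b=y_j-y_j^*$, where $b$ does not depend on $j$ as long as the mid price does not fall. With $\pi_j=e^{-x_j^*}/(LZ_*^+)$, we have
\[
 Z^-=Z_*^+e^{D-b},\qquad Z^+=Z_*^+e^{\Phi(a)},\qquad\Phi(a)=\ln\sum_j\pi_je^{a_j}.
\]
We call the book \emph{balanced} if $b+\Phi(a)=D$. An action of the bid desk or of the ask desk has the size
\begin{equation}\label{eq:sizes}
 J^-=cZ_*^+e^{D-b}\bigl(e^{\gamma b}-1\bigr),\qquad J^+=cZ_*^+\sum_j\pi_je^{a_j}\bigl(1-e^{-\gamma a_j}\bigr),
\end{equation}
respectively. We describe a book by $b$ and $w=a-b\in\mathbb R^L$. Minima of vectors, inequalities and sums with scalars are taken coordinatewise. For $\tilde w\in\mathbb R^L$, let $\Psi(\tilde w)$ be the root $b$ of
\begin{equation}\label{eq:Psi}
 b+\Phi\bigl(\min\{\tilde w+b,\,x^*\}\bigr)=D .
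\end{equation}
The left side is continuous and increases in $b$ with slope at least one, so $\Psi$ is well defined and continuous.

\begin{lemma}[Settling of the mid price]\label{lem:settle}
In every step, $\theta_s\ge0$, $0\le a\le x^*$, $0\le b\le D$ and $\tilde\theta_{s+1}=I_s-\E[I_s\mid\cF_s]$. If the book has the value $\tilde w$ and no desk acts afterwards, it converges to the balanced book
\begin{equation}\label{eq:settle}
 b=\Psi(\tilde w),\qquad w=\min\{\tilde w,\,x^*-b\},
\end{equation}
and the moves of the mid price shrink by at least the factor $1-cZ_*^+/2$ per step.
\end{lemma}

The mid price thus approaches balance from below, and actions can only push it further up.

\begin{proof}
Suppose that $a\ge0$, $b\ge0$ and $Z^-\ge Z^+$, as is the case initially. Then $Z^-\ge Z_*^+$, that is, $b\le D$. The move $\theta=c(Z^--Z^+)\in[0,1/2]$ lowers $Z^--Z^+$ by at most $2\theta\le Z^--Z^+$ and by at least $Z^-(1-e^{-\theta})\ge Z_*^+\theta/2$. An action multiplies $a$ or $b$ by $1-\gamma$, so the actions of step $s$ raise the next move by exactly $I_s$. The three conditions therefore persist, and the claims about $\tilde\theta_{s+1}$ and the rate follow. Lastly, upward moves of total length $\vartheta$ send $(a,b)$ to $(\min\{a+\vartheta,x^*\},b+\vartheta)$. The limit is balanced, which gives \eqref{eq:settle}.
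\end{proof}

\subsection{Rare actions}\label{sec:rare}
When actions are rare, each of them meets a balanced book. The book then depends only on the order in which the desks act.

\begin{definition}[Event-driven market]\label{def:event}
Fix $c$, $\gamma$, $\beta$, the targets and $\lambda_0,\tau>0$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$, where $\xi_k=1$ means that the ask desk takes action $k$. Let $\tilde w_0=0$ and
\begin{equation}\label{eq:chain}
 \tilde w_k=(1-\gamma\xi_k)\,w_{k-1}+\gamma(1-2\xi_k)\,b_{k-1},
\end{equation}
where $(b_k,w_k)$ is obtained from $\tilde w_k$ by \eqref{eq:settle}. Let $J_k^\pm$ be the values of \eqref{eq:sizes} for this book, and let $J_k=\xi_kJ^+_{k-1}+(1-\xi_k)J^-_{k-1}$. Let $\cN$ be an independent Poisson process of rate one with points $u_1<u_2<\cdots$. The times $t_k$ of the actions are given by
\[
 \Lambda(t_k)=u_k,\qquad\Lambda(t)=\int_0^t\lambda(t')\,dt',\qquad\lambda(t)=\lambda_0+\frac{2\beta}{\tau}\sum_{t_k\le t}J_k\,e^{-(t-t_k)/\tau}.
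\]
\end{definition}

We write the accumulated size of the updates and its compensated version as
\[
 S(u)=\sum_{k\le\cN(u)}J_k,\qquad\tilde S(u)=S(u)-\frac12\int_0^u\bigl(J^-_{\cN(v)}+J^+_{\cN(v)}\bigr)\,dv .
\]
Integrating the formula for $\lambda$, we obtain
\begin{equation}\label{eq:clock}
 \tau\bigl(\lambda(t)-\lambda_0\bigr)=\lambda_0t-\Lambda(t)+2\beta\,S(\Lambda(t)).
\end{equation}

\begin{lemma}[Limit of rare actions]\label{lem:rare}
Fix an event-driven market. Consider the two-desk market with the same $c$, $\gamma$, $\beta$ and targets, and with $p_0=\eta\lambda_0/2$ and $T=\tau/\eta$. Let $s_t=\lfloor t/\eta\rfloor$. As $\eta\to0$,
\[
 \Bigl(\frac{2p(s_t)}{\eta},\ \sum_{s<s_t}I_s,\ \sum_{s<s_t}\tilde\theta_{s+1}\Bigr)\Longrightarrow\bigl(\lambda(t),\,S(\Lambda(t)),\,\tilde S(\Lambda(t))\bigr).
\]
\end{lemma}

Here and below, $\Rightarrow$ denotes convergence in law in the Skorokhod topology on $[0,\infty)$. The fluctuation of the mid price thus has the quadratic variation $\sum_{t_k\le t}J_k^2$ in the limit.

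\begin{proof}
Each action has size at most $c$. After $k$ actions, both $\lambda$ and $2p/\eta$ are therefore at most $\lambda_0+2\beta ck/\tau$. Hence $t_k\to\infty$, and it suffices to follow a fixed number of actions.

We couple the markets as follows, with $u_0=t_0=0$. The $k$-th step with an action is the first one in which the sum of $-2\ln(1-p(s))$ since the previous such step exceeds $u_k-u_{k-1}$. In this step both desks act with probability $p/(2-p)=O(\eta)$, and otherwise $\xi_k$ selects the desk. Suppose that the times and sizes of the first $k-1$ actions converge in probability, together with the book just after them. Between actions $U$ decays by the factor $1-\eta/\tau$ per step. Thus $2p/\eta$ converges to $\lambda$, and the time of action $k$ converges to $t_k$. As $t_k>t_{k-1}$, the number of steps between the two actions diverges. By Lemma~\ref{lem:settle}, the book just before action $k$ converges to $(b_{k-1},w_{k-1})$. The action turns this book into \eqref{eq:chain} and has the size $J_k$, which closes the induction.

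Lastly, $\E[I_s\mid\cF_s]=p(s)(J^-+J^+)$, evaluated at the current book. Since the book settles at a geometric rate that does not depend on $\eta$, the sum of these terms converges to the integral in $\tilde S(\Lambda(t))$.
\end{proof}

\section{Stability of the order book}\label{sec:stability}

Both the construction and the lower bound rest on two properties of \eqref{eq:chain}. The book forgets its past, and it stays close to its initial balance. We use the norm
\[
 |w|=\max_j(w_j)^++\max_j(-w_j)^+,
\]
which is the length of the shortest interval that contains zero and all coordinates of $w$. Note that $\Psi(w)=\Psi(\tilde w)$ in \eqref{eq:settle}.

\begin{lemma}[Comparison of two books]\label{lem:compare}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $(b,w)$ and $(b',w')$ arise from $\tilde w$ and $\tilde w'$ by \eqref{eq:settle}. If $\tilde w\le\tilde w'+\alpha$ with $\alpha\ge0$, then $b'-b\le\alpha/2$ and $w\le w'+\alpha$.
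\item If two balanced books receive the same action $\xi$ and settle, then $|w-w'|$ is multiplied by at most $1-\gamma\xi/2$.
\end{enumerate}
\end{lemma}

In particular, settling does not increase distances, and balanced books satisfy $|b-b'|\le|w-w'|/2$.

\begin{proof}
For (i), the left side of \eqref{eq:Psi} for $\tilde w$ at the point $b'-\alpha/2$ is at most
\[
 b'-\tfrac\alpha2+\Phi\bigl(\min\{\tilde w'+b',x^*\}+\tfrac\alpha2\bigr)=D .
\]
Hence $b\ge b'-\alpha/2$, and $w\le w'+\alpha$ follows from \eqref{eq:settle}.

For (ii), let $\mathcal I$ be the shortest interval that contains zero and the coordinates of $w-w'$. By (i), $b'-b\in\mathcal I/2$. If $\xi=1$, the coordinates of $\tilde w-\tilde w'=(1-\gamma)(w-w')+\gamma(b'-b)$ lie in $(1-\gamma/2)\mathcal I$. If $\xi=0$, they lie in $\mathcal I-\gamma(b'-b)$, which contains zero and has the same length as $\mathcal I$. Applying (i) again proves the claim.
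\end{proof}

The noise in \eqref{eq:chain} forms the martingale $M_k=\gamma\sum_{i=1}^k(1-2\xi_i)b_{i-1}$, whose increments are bounded by $\gamma D$.

\begin{lemma}[Distance from the initial balance]\label{lem:close}
For every $k$ and $p\ge2$,
\[
 |w_k-w_0|\le6\max_{i\le k}|M_i|,\qquad\bigl\|\,|w_k-w_0|\,\bigr\|_{p}\le C_p\sqrt\gamma\,D,
\]
where $\|\cdot\|_p$ is the $L^p$ norm and $C_p$ depends only on $p$.
\end{lemma}

Neither bound depends on the number of orders or on how often they reach the touch.

\begin{proof}
Let $\omega_{i,k}=\prod_{i<l\le k}(1-\gamma\xi_l)$, and set
\[
 G_k=\sum_{i=1}^k\omega_{i,k}(M_i-M_{i-1}),\qquad\Gamma_k=\max_{l\le k}\omega_{l,k}|G_l|=\max_{l\le k}\Bigl|\sum_{i=1}^l\omega_{i,k}(M_i-M_{i-1})\Bigr|.
\]
We first show that $|w_k-w_0|\le3\Gamma_k$. Recall that $w_0=\min\{0,x^*-b_0\}$. By \eqref{eq:chain},
\begin{equation}\label{eq:G}
 G_k-\tilde w_k=(1-\gamma\xi_k)(G_{k-1}-w_{k-1}),
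\end{equation}
so $w_k\le G_k$ by induction. Let $\alpha=\max_j(w_{k,j}-w_{0,j})^+$. If $w_{0,j}=0$, then $w_{k,j}-w_{0,j}\le G_k$. Otherwise $w_{k,j}-w_{0,j}\le b_0-b_k\le\alpha/2$ by Lemma~\ref{lem:compare}(i). Hence $\alpha\le|G_k|\le\Gamma_k$.

For the other direction, let $Q_k=\max_j(G_k-w_{k,j}+w_{0,j})^+$ and $Q'=(1-\gamma\xi_k)Q_{k-1}$. From \eqref{eq:G} and $w_0\le0$ we obtain $G_k-\tilde w_k+w_0\le Q'$. Lemma~\ref{lem:compare}(i) then gives $b_k-b_0\le(Q'-G_k)^+/2$. If $w_{k,j}\ne\tilde w_{k,j}$, then $w_{k,j}=x_j^*-b_k$ and
\[
 G_k-w_{k,j}+w_{0,j}\le G_k+b_k-b_0\le\max\{Q',G_k\}.
\]
Thus $Q_k\le\max\{Q',G_k\}$. As $Q_0=0$, induction gives $Q_k\le\Gamma_k$. Therefore $w_0-w_k\le Q_k-G_k\le2\Gamma_k$, as required.

The weights $\omega_{i,k}\le1$ are nondecreasing in $i$, so summation by parts gives $\Gamma_k\le2\max_{i\le k}|M_i|$. For the second claim, split $\{1,\dots,k\}$ into blocks of length $\lceil1/\gamma\rceil$, numbered $l=0,1,\dots$ backwards from $k$. The last block may be shorter. A block $(k',k'']$ contributes at most
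\[
 2\,\omega_{k'',k}\max_{k'<i\le k''}|M_i-M_{k'}|
\]
to $\Gamma_k$. The two random factors are independent. For block $l$, the first has $L^p$ norm at most $(\E\omega_{k'',k})^{1/p}\le e^{-l/(2p)}$. By Burkholder's inequality, the second has norm at most $C_p\gamma D\sqrt{2/\gamma}$. Summing over $l$ completes the proof.
\end{proof}

\section{From the touch to a book with memory}\label{sec:ladder}

We first collect the basic properties of the process \eqref{eq:Y} (Section~\ref{sec:Y}). We then build a book whose sizes of the updates follow it (Section~\ref{sec:build}).

\subsection{Superposed reflections}\label{sec:Y}
A Borel measure $\rho$ on $(0,\infty)$ is \emph{admissible} if $\int\min\{1,\mu^{-\zeta}\}\,\rho(d\mu)<\infty$ for some $\zeta\in(0,1)$. It is \emph{simple} if it consists of finitely many atoms with rational masses. The measure $\rho_H(d\mu)=\mu^{-2H}d\mu$ is admissible exactly for $0<H<1/2$. For a two-sided Brownian motion $W$ and $-\infty\le v\le u$, let
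\[
 R^\mu_{v,u}=\sup_{v\le v'\le u}\bigl(W_u-W_{v'}-\mu(u-v')\bigr),\qquad Y^v_r=\int\bigl(R^\mu_{v,r}-R^\mu_{v,0}\bigr)\,\rho(d\mu),
\]
where $v\le0\le r$ in the second formula. Then $Y=Y^0$ is the process \eqref{eq:Y}, and we write $\bar Y=Y^{-\infty}$.

\begin{lemma}[Domination]\label{lem:Y}
Let $\rho$ be admissible. Then $\sup_{v\le0}\sup_{r\le1}|Y^v_r|$ has finite moments of all orders. Almost surely, the processes $Y^v$ are continuous, and $Y^v\to\bar Y$ uniformly on $[0,1]$ as $v\to-\infty$. Moreover, there is a sequence of simple measures whose processes \eqref{eq:Y} converge to $Y$ locally uniformly, almost surely.
\end{lemma}

\begin{proof}
For $v\le0\le r\le1$,
\[
 |R^\mu_{v,r}-R^\mu_{v,0}|\le\Theta_\mu:=\min\Bigl\{\mu+2\sup_{[0,1]}|W|,\ \sup_{0\le r'\le1}R^\mu_{-\infty,r'}\Bigr\}.
\]
The process $r\mapsto\mu R^\mu_{-\infty,r/\mu^2}$ is stationary, and its law does not depend on $\mu$. Its value at zero is exponential, so its supremum over $[0,1]$ has all moments. For $\mu\ge1$ we cover $[0,\mu^2]$ by $\lceil\mu^2\rceil$ unit intervals. This gives $\|\Theta_\mu\|_p\le C_p\min\{1,\mu^{-1+2/p}\}$ for all $\mu>0$ and $p\ge2$. For large $p$, Minkowski's inequality shows that $\int\Theta_\mu\,\rho(d\mu)\in L^p$. On longer intervals we use a finite sum of shifted copies of $\Theta_\mu$.

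For fixed $\mu$, the function $R^\mu_{v,\cdot}$ is continuous, and it equals $R^\mu_{-\infty,\cdot}$ on $[0,1]$ once $-v$ is large. Continuity and convergence thus follow by dominated convergence. For the last claim, we restrict $\rho$ to a large compact subset of $(0,\infty)$ and discretize it, using $|R^\mu_{0,u}-R^{\mu'}_{0,u}|\le u|\mu-\mu'|$.
\end{proof}

\begin{remark}[The convex minorant]
Let $\underline W$ be the greatest convex minorant of $W$ on $[0,u]$. Then $R^\mu_{0,u}=\int_0^u(\underline W'(v)-\mu)^+dv$. For $\rho=\rho_H$ we therefore obtain
\[
 Y_u=c_H\int_0^u\bigl(\underline W'(v)^+\bigr)^{2-2H}\,dv,\qquad c_H=\frac1{(1-2H)(2-2H)}.
\]
\end{remark}

\subsection{A ladder of asks}\label{sec:build}
Fix a simple measure $\rho$ with atoms $\mu_j$, masses $\rho_j$ and total mass $|\rho|$. The book depends on a number of actions $n$, a gap $\bar b\ge2$, the step size $\gamma$ and a rational $\delta>0$. We let these vary such that
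\begin{equation}\label{eq:regime}
 n\to\infty,\qquad\gamma n\to0,\qquad\delta\to0,\qquad\sigma:=\gamma\bar b\sqrt n\to0,
\end{equation}
and we set $\varepsilon=\delta\sigma$. The value of $c$ is arbitrary. Choose a rational $z\in(0,e^{-\bar b}/2]$, and divide the asks as follows.
\[
\begin{array}{lll}
 \text{group}&\text{volume}&\text{target}\\\hline
 \text{pegged orders}&z(1-\delta|\rho|)&0\\
 \text{rung }j&z\delta\rho_j&\bar b\,(1-2\mu_j/\sqrt n)\\
 \text{deep orders}&1-z&\bar b+\ln\bigl((1-z)/(z\delta^2)\bigr)
\end{array}
\]
All volumes and targets are eventually nonnegative, and we take for $L$ a common denominator of the volumes. All bids have the target $y^*\ge0$ defined by $e^{-y^*-\bar b}=z(1+\delta^2)$.

After the mid price has risen by $\bar b$, the rungs lie at the touch and $Z^+=z(1+\delta^2)=Z^-$. Hence $b_0=\bar b$. As $Z^+_*\ge z(1-\delta|\rho|)$, we also have $D=\bar b+o(1)$. On average, each rung retreats slightly more slowly than the mid price advances.

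Let $W^n_u=n^{-1/2}\sum_{k\le\cN(nu)}(2\xi_k-1)$, and let $Y^n$ be given by \eqref{eq:Y} with $W^n$ in place of $W$. By Donsker's theorem, $(W^n,Y^n)\Rightarrow(W,Y)$. In what follows, $O$ and $o$ hold in probability, uniformly for $u$ in a bounded interval and $k=\cN(nu)$.

\begin{proposition}[Sizes of the updates of a ladder]\label{prop:ladder}
Under \eqref{eq:regime}, we have $J_0^+=O(\delta)J_0^-$ and
\[
 \frac{J_k^--J_0^-}{\varepsilon J_0^-}=-\Bigl(1-\frac1{\bar b}\Bigr)Y^n_u+o(1),\qquad\frac{J_k^+-J_0^+}{\varepsilon J_0^-}=-\Bigl(1+\frac1{\bar b}\Bigr)Y^n_u+o(1).
\]
Moreover, action $k$ moves the mid price by $\vartheta_k=\gamma\bar b\,(1-\xi_k+o(1))$.
\end{proposition}

The pegged orders hold $Z^+$ nearly constant, so the mid price follows the bids. The rungs carry the remaining variation of the book.

\begin{proof}
By Doob's inequality, $\max_{i\le k}|M_i|=O(\gamma D\sqrt n)=O(\sigma)$. By Lemmas~\ref{lem:compare} and~\ref{lem:close}, all gaps therefore stay within $O(\sigma)$ of their initial values. In particular, the distance of rung $j$ is $x_{k,j}=O(\sigma)$. The pegged orders never leave the touch, so balance reads
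\begin{equation}\label{eq:balance}
 (1+\delta^2)\,e^{-(b_k-\bar b)}=1+\delta\sum_j\rho_j\bigl(e^{-x_{k,j}}-1\bigr)+\delta^2e^{a_{k,\mathrm{deep}}-\bar b}.
\end{equation}
Expanding the exponentials, we obtain
\begin{equation}\label{eq:bk}
 b_k-\bar b=\delta\sum_j\rho_jx_{k,j}+o(\varepsilon)=O(\varepsilon).
\end{equation}

The move of the mid price is $\vartheta_k=b_k-b_{k-1}+\gamma(1-\xi_k)b_{k-1}$, and the rungs follow
\[
 x_{k,j}=\bigl(x_{k-1,j}+\gamma\xi_k(x_j^*-x_{k-1,j})-\vartheta_k\bigr)^+,\qquad x_{0,j}=0 .
\]
This is Lindley's recursion, whose solution is $x_{k,j}=\max_{0\le i\le k}(X_{k,j}-X_{i,j})$ with
\begin{align*}
 X_{k,j}&=\sum_{i=1}^k\bigl(\gamma\xi_i(x_j^*-x_{i-1,j})-\vartheta_i\bigr)\\
 &=\gamma\bar b\sum_{i=1}^k(2\xi_i-1)-\frac{2\gamma\bar b\,\mu_j}{\sqrt n}\sum_{i=1}^k\xi_i+O(\gamma n\sigma)+O(\varepsilon)=\sigma\bigl(W^n_u-\mu_ju+o(1)\bigr).
\end{align*}
Hence $\delta\sum_j\rho_jx_{k,j}=\varepsilon Y^n_u+o(\varepsilon)$, and by \eqref{eq:bk} the same holds for $b_k-\bar b$.

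We now differentiate \eqref{eq:sizes}. Since $\gamma\bar b\to0$, for gaps $a,b=\bar b(1+o(1))$ we have
\[
 \partial_b\ln\bigl(e^{-b}(e^{\gamma b}-1)\bigr)=-1+\frac1{\bar b}+o(1),\qquad\partial_a\ln\bigl(e^{a}(1-e^{-\gamma a})\bigr)=1+\frac1{\bar b}+o(1).
\]
The first formula gives the claim for $J_k^-$. Rung $j$ contributes $\delta\rho_jJ_0^-(1+o(1))$ to $J_0^+$, and its gap changes by $-x_{k,j}$. The deep orders contribute $O(\delta^2)J_0^-$, and their gap changes by $O(\sigma)$. The pegged orders contribute nothing. The second formula thus gives the claims for $J_0^+$ and $J_k^+$.

Lastly, between the books $k-1$ and $k$ each ask moves by at most $O(\gamma\bar b)+\vartheta_k$. By \eqref{eq:balance}, this gives $|b_k-b_{k-1}|\le O(\delta)(\gamma\bar b+|b_k-b_{k-1}|)$. Hence $b_k-b_{k-1}=o(\gamma\bar b)$, and the formula for $\vartheta_k$ follows.
\end{proof}

In an event-driven market, the conditional variance of the fluctuation of the mid price per unit time is $v(t)=\frac12\lambda(t)\bigl((J_k^-)^2+(J_k^+)^2\bigr)$ with $k=\cN(\Lambda(t))$.

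\begin{corollary}[Log-variance without self-excitation]\label{cor:small}
For every admissible $\rho$, there are event-driven markets with $\beta=0$ and $D\to2$, and constants $\varepsilon\to0$, such that $\varepsilon^{-1}\ln\bigl(v(t)/v(0)\bigr)\Rightarrow-Y_t$.
\end{corollary}

The horizon plays no role here, so all memory sits in the book. However, the amplitude $\varepsilon$ vanishes.

\begin{proof}
For simple $\rho$, take $\bar b=2$, $\gamma=n^{-2}$, $\delta=1/n$ and $\lambda_0=n$. Proposition~\ref{prop:ladder} gives $v(t)/v(0)=1-\varepsilon Y^n_t+o(\varepsilon)$. The general case follows from Lemma~\ref{lem:Y} by a diagonal argument.
\end{proof}

\section{Roughness}\label{sec:rough}

We now amplify the memory of the book (Section~\ref{sec:amplify}) and compute the Hurst parameter of the limit (Section~\ref{sec:exact}).

\subsection{Amplification by one horizon}\label{sec:amplify}
At a distance of order $\varepsilon$ from instability, a relative change of order $\varepsilon$ in the size of the updates changes the activity by order one. This effect must dominate the noise $n^{-1/2}$ in the timing of $n$ actions. As $\varepsilon\sqrt n=\delta\gamma n\bar b$, we need a large gap $\bar b$.

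Let $F(u)=\int_0^u(1+Y_v)\,dv$. The unique solution of \eqref{eq:V} is $A=F^{-1}$ and $V=A'$.

\begin{theorem}[Two desks with one horizon]\label{thm:main}
Let $\rho$ be admissible, and let $f$ be any function with $f(n)\to\infty$. There is a sequence of two-desk markets, with step lengths $\eta$ and constants $n\to\infty$ and $\bar J>0$, such that $D\le f(n)$, $\eta T\to0$ and
\[
 \Bigl(t\,\frac{2p(s_t)}{n\eta},\ \frac1{n\bar J}\sum_{s<s_t}I_s,\ \frac1{\bar J\sqrt{2n}}\sum_{s<s_t}\tilde\theta_{s+1}\Bigr)\Longrightarrow\bigl(t\,V_t,\ A_t,\ B_{A_t}\bigr).
\]
Here $s_t=\lfloor t/\eta\rfloor$, and $(W,B)$ is a pair of Brownian motions with correlation $-1/\sqrt2$. Moreover, $B_{A_t}=\int_0^t\sqrt{V}\,dB'$ for a Brownian motion $B'$. The same limit arises from event-driven markets with $D\le f(n)$, for the corresponding processes of Lemma~\ref{lem:rare}.
\end{theorem}

The second and third coordinates are the processes of \cite[Theorem~5.3 and Corollary~5.12]{Ram26}, here without frozen contributions. The first shows that the activity itself converges. Its factor $t$ removes an initial layer caused by starting from $U=0$.

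\begin{proof}
Let $\rho$ be simple, and fix $\kappa>0$. For integers $m\to\infty$, choose $n\ge m^6$ with $f(n)\ge2m^3$, and take the ladder of Section~\ref{sec:build} with
\[
 \bar b=m^3,\qquad\delta=\frac1m,\qquad\gamma=\frac1{mn}.
\]
Then \eqref{eq:regime} holds with $\sigma=m^2/\sqrt n$ and $\varepsilon\sqrt n=m$, and eventually $D\le f(n)$. With $\bar J=(J_0^-+J_0^+)/2$, we define an event-driven market by
\[
 2\beta\bar J=1-2\varepsilon,\qquad\lambda_0=2\varepsilon n,\qquad\tau=2\varepsilon\kappa .
\]

\emph{The noise.} Let $\tilde\cN^\pm$ be the compensated counts of the actions of the two desks on the clock $u$. They are independent compensated Poisson processes of rate $1/2$, and $\tilde S$ integrates the sizes $J^\pm$ against them. By Proposition~\ref{prop:ladder}, $J_k^-=(2+o(1))\bar J$ and $J_k^+=o(\bar J)$. Hence $B^n_u=\tilde S(nu)/(\bar J\sqrt{2n})$ differs from $\sqrt{2/n}\,\tilde\cN^-(nu)$ by a martingale whose predictable variation tends to zero in probability. By Lenglart's inequality, this difference vanishes locally uniformly. Since $W^n_u=(\tilde\cN^+-\tilde\cN^-)(nu)/\sqrt n$, we obtain $(W^n,B^n)\Rightarrow(W,B)$ with the stated correlation.

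\emph{The clock.} Proposition~\ref{prop:ladder} also gives $\frac12(J_k^-+J_k^+)=\bar J(1-2\varepsilon Y^n_u+o(\varepsilon))$. As $n^{-1/2}=\varepsilon/m$, it follows that
\begin{equation}\label{eq:S}
 \frac{S(nu)}{n\bar J}=u-2\varepsilon\int_0^uY^n_v\,dv+o(\varepsilon).
\end{equation}
Let $V^n=\lambda/n$ and $A^n=\Lambda/n$. Dividing \eqref{eq:clock} by $2\varepsilon n$, we obtain
\begin{equation}\label{eq:ode}
 \kappa\bigl(V^n_t-2\varepsilon\bigr)=t-F^n(A^n_t),\qquad F^n(u)=\frac{nu-2\beta S(nu)}{2\varepsilon n}=\int_0^u(1+Y^n_v)\,dv+o(1).
\end{equation}
By Skorokhod's representation theorem, we may assume that $(F^n,B^n)\to(F,B)$ locally uniformly almost surely. Let $A^\kappa$ solve $\kappa(A^\kappa)'_t=t-F(A^\kappa_t)$ with $A^\kappa_0=0$. Its derivative $V^\kappa$ satisfies $\kappa(V^\kappa)'=1-(1+Y_{A^\kappa})V^\kappa$ and $V^\kappa_0=0$, so
\begin{equation}\label{eq:Vkappa}
 V^\kappa_t=\int_0^{t/\kappa}\exp\Bigl(-\int_0^r\bigl(1+Y_{A^\kappa_{t-\kappa r'}}\bigr)\,dr'\Bigr)\,dr\in[0,1].
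\end{equation}
In particular, $A^\kappa_t\le t$. The function $F$ is locally Lipschitz. On an interval $[0,t']$, Gronwall's inequality applied to \eqref{eq:ode} therefore gives $A^n-A^\kappa\to0$ uniformly up to the time at which $A^n$ reaches $t'+1$. This time thus exceeds $t'$ eventually. With \eqref{eq:S} and \eqref{eq:ode}, we conclude that the three processes of the event-driven market converge to $(tV^\kappa_t,A^\kappa_t,B_{A^\kappa_t})$.

\emph{The remaining limits.} We have $|F(A^\kappa_t)-t|\le\kappa$ and $F'\ge1$, so $|A^\kappa-A|\le\kappa$. By \eqref{eq:Vkappa} and the continuity of $Y$, it follows that $V^\kappa\to V$ locally uniformly on $(0,\infty)$ as $\kappa\to0$. Both are bounded by one, so $tV^\kappa_t\to tV_t$ locally uniformly on $[0,\infty)$. Further, $(A,V)$ depends continuously on $Y$ in the locally uniform topology. Lemma~\ref{lem:Y} therefore allows us to pass from simple to admissible $\rho$. Convergence in law is metrizable, and a diagonal sequence proves the claim for event-driven markets. Lemma~\ref{lem:rare} and another diagonal sequence prove it for two-desk markets, with $\eta T=\tau\to0$.

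Lastly, each $A_t\le t$ is a stopping time for $(W,B)$. Hence $B_A$ is a continuous martingale with quadratic variation $A$, and $B'=\int V^{-1/2}dB_A$ is a Brownian motion.
\end{proof}

\begin{remark}[Realized variance]
In the event-driven markets of the proof, the last claim of Proposition~\ref{prop:ladder} gives $2\sigma^{-2}\sum_{t_k\le t}\vartheta_k^2=A^n_t+o(1)$. The realized variance of the mid price itself, sampled at the actions, thus has the same limit as the accumulated variance of its fluctuation.
\end{remark}

\subsection{The Hurst parameter and the shape of the book}\label{sec:exact}
H\"older continuity alone does not show that a process is rough. We therefore also compute the empirical moments used in \cite{GJR18}. The case $q=2$ is the variogram used in \cite{Ram26}.

\begin{theorem}[Exact roughness]\label{thm:exact}
Let $\rho=\rho_H$ with $H\in(0,1/2)$. Almost surely, $V$ is locally H\"older continuous of every order below $H$. For all $q>0$ and $0\le t'<t''$, as $\Delta\to0$,
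\begin{equation}\label{eq:moments}
 \Delta^{-qH}\int_{t'}^{t''}\bigl|\ln V_{t+\Delta}-\ln V_t\bigr|^q\,dt\longrightarrow\E|\bar Y_1|^q\int_{t'}^{t''}V_t^{q(1+H)}\,dt
\end{equation}
in probability. Here $0<\E|\bar Y_1|^q<\infty$, and $\bar Y_1$ is not Gaussian.
\end{theorem}

In particular, there is almost surely no interval on which $V$ is H\"older continuous of an order above $H$.

\begin{proof}
\emph{Scaling.} Let $\cY^\Delta_u(r)=\Delta^{-H}(Y_{u+r\Delta}-Y_u)$ for $r\in[0,1]$. Substituting $\mu\sqrt\Delta$ for $\mu$ shows that $\cY^\Delta_u$ is the process $Y^{-u/\Delta}$ built from the Brownian motion $v\mapsto\Delta^{-1/2}(W_{u+v\Delta}-W_u)$. By Lemma~\ref{lem:Y}, all moments of $\sup_r|\cY^\Delta_u(r)|$ are bounded uniformly in $u$ and $\Delta$. Kolmogorov's criterion gives the H\"older continuity of $Y$, and hence of $V$, as $A$ is Lipschitz.

\emph{Averaging.} Let $u>0$. By Lemma~\ref{lem:Y}, replacing the starting time $-u/\Delta$ by $-\Delta^{-1/2}$ changes $\cY^\Delta_u$ by $o(1)$ in probability. The new process depends only on the increments of $W$ in $[u-\sqrt\Delta,u+\Delta]$. For distinct $u,u'>0$, the pair $(\cY^\Delta_u,\cY^\Delta_{u'})$ therefore converges in law to two independent copies of $\bar Y$. Computing means and variances by dominated convergence, we obtain
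\[
 \int_0^{t''}g(u,\cY^\Delta_u)\,du\longrightarrow\int_0^{t''}\E g(u,\bar Y)\,du\qquad\text{in }L^2
\]
for every bounded continuous $g$ on $[0,t'']\times C[0,1]$. By the moment bounds, this also holds for $g(u,y)=\sup|y|^q$. Every sequence $\Delta\to0$ thus has a subsequence with the following almost sure property. The image of Lebesgue measure under $u\mapsto(u,\cY^\Delta_u)$ converges weakly to $du\otimes\mathrm{law}(\bar Y)$, and $\sup|y|^q$ is uniformly integrable under these measures.

\emph{The time change.} Fix such a path, and let $\nu_u=1/(1+Y_u)$. We substitute $u=A_t\le t''$ and set $r^\Delta_u=(A_{t+\Delta}-A_t)/\Delta\in(0,1]$, which tends to $\nu_u$ uniformly. By the mean value theorem, the left side of \eqref{eq:moments} equals
\[
 \int_{A_{t'}}^{A_{t''}}\bigl(\nu_u+o(1)\bigr)^q\,\bigl|\cY^\Delta_u(r^\Delta_u)\bigr|^q\,\frac{du}{\nu_u}
\]
with a uniform $o(1)$. By scaling, $\E|\bar Y_r|^q=r^{qH}\E|\bar Y_1|^q$. The extended continuous mapping theorem and uniform integrability therefore give the limit $\E|\bar Y_1|^q\int_{A_{t'}}^{A_{t''}}\nu_u^{q+qH-1}du$. This is the right side of \eqref{eq:moments}.

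\emph{The constant.} For $\mu\le1$ we use $R^\mu_{-\infty,1}-R^\mu_{-\infty,0}\ge W_1-\mu$, and for $\mu>1$ we use $R^\mu_{-\infty,1}\ge(W_1-\mu)^+$. On the event $\{W_1\ge1\}$, this gives
\[
 \bar Y_1\ge c_HW_1^{2-2H}-\int_1^\infty R^\mu_{-\infty,0}\,\mu^{-2H}\,d\mu .
\]
The integral is independent of $W_1$, and it is finite because $\E R^\mu_{-\infty,0}=1/(2\mu)$. Hence $\PP(\bar Y_1>y)\ge\exp(-Cy^{1/(1-H)})$ for large $y$. As $1/(1-H)<2$, the variable $\bar Y_1$ is neither zero nor Gaussian.
\end{proof}

If no ask reaches the touch, all gaps $a_j$ are equal, and the targets enter the dynamics only through the two numbers $Z_*^\pm$. With reflection, the volatility retains the whole shape of the ladder.

\begin{proposition}[The volatility determines the ladder]
Distinct admissible measures $\rho$ give distinct laws of $(V_t)_{t\ge0}$.
\end{proposition}

\begin{proof}
By \eqref{eq:V}, $V$ determines $Y$. The variable $R^\mu_{0,u}$ has the law of the maximum over $[0,u]$ of a Brownian motion with drift $-\mu$. At an independent exponential time of rate $\alpha$, this maximum is exponential with rate $\mu+\sqrt{\mu^2+2\alpha}$. Thus
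\[
 2\alpha^2\int_0^\infty e^{-\alpha u}\,\E Y_u\,du=\int\bigl(\sqrt{\mu^2+2\alpha}-\mu\bigr)\,\rho(d\mu).
\]
The derivative of the right side in $\alpha$ is the Laplace transform of $u\mapsto(2\pi u)^{-1/2}\int e^{-\mu^2u/2}\rho(d\mu)$. Two inversions of Laplace transforms recover $\rho$.
\end{proof}

\section{A lower bound under bounded imbalance}\label{sec:lower}

We now show that the condition $D\le f(n)$ in Theorem~\ref{thm:main} cannot be replaced by $D\le D_*$ for event-driven markets. The reason is that the sizes of the updates then accumulate no more noise than the timing of the actions. We treat the sizes ($\iota=1$) and their squares ($\iota=2$) together.

\begin{lemma}[Sums of the sizes of the updates]\label{lem:sums}
Consider an event-driven market with $D\le D_*$, and measure sizes in units of $cZ_*^+\gamma D$. For $\iota\in\{1,2\}$, the limit $\bar J_\iota=\lim_k\E J_k^\iota$ exists and lies in $[1/4,C]$. For all $k\ge0$, $l\ge1$ and $p\ge2$,
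\[
 \Bigl\|\sum_{i=k+1}^{k+l}\bigl(J_i^\iota-\bar J_\iota\bigr)\Bigr\|_p\le C\sqrt l .
\]
The constants $C$ depend only on $p$ and $D_*$.
\end{lemma}

The idea is that one action changes later sizes by $O(\gamma)$ during about $1/\gamma$ actions, so its total effect is bounded.

\begin{proof}
Jensen's inequality gives $\Phi((1-\gamma)a)\le(1-\gamma)\Phi(a)$. For a balanced book, we therefore obtain from \eqref{eq:sizes} that
\begin{equation}\label{eq:sizebounds}
 \frac bD\le J^-\le e^D,\qquad\frac{D-b}{D}\le J^+\le e^D\,\frac{|a|}{D}.
\end{equation}
Since $w_0\le0$, we have $|a_k|\le|w_k-w_0|+D$. By Lemma~\ref{lem:close}, all moments of $|a_k|/D$ and of $J_k$ are bounded uniformly in $k$. Also $J^-+J^+\ge1$, so $\E J_k^\iota\ge1/4$.

Next, $|\partial_bJ^-|\le C/D$ and $0\le\partial_{a_j}J^+\le\pi_je^{a_j}(1+a_j)/D$. On the segment between two balanced books, $\sum_j\pi_je^{a_j}\le e^D$ by convexity. Together with $|b-b'|\le|w-w'|/2$, this gives
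\[
 |J^\pm(w)-J^\pm(w')|\le C\bigl(1+|a|+|a'|\bigr)\,|w-w'|/D .
\]
Let $w$ and $w'$ be random books, each with the law of some $w_k$. Apply to both the same $i\ge1$ further actions, drawn independently of them, and let $J$ and $J'$ be the sizes of the last action. By Lemma~\ref{lem:compare}(ii), each action multiplies the $L^{2p}$ norm of the distance by at most $(1-\gamma/4)^{1/(2p)}$. By H\"older's inequality and the moment bounds,
\begin{equation}\label{eq:forget}
 \|J^\iota-(J')^\iota\|_p\le C\,e^{-\gamma i/(8p)}\,\bigl\|\,|w-w'|\,\bigr\|_{2p}\big/D .
\end{equation}

\emph{The means.} We apply \eqref{eq:forget} to $w_l$ and $w_0$. Lemma~\ref{lem:close} gives $|\E J^\iota_{l+i}-\E J^\iota_i|\le C\sqrt\gamma\,e^{-\gamma i/(8p)}$ for every $l$. Thus $\bar J_\iota$ exists, and $|\E J^\iota_i-\bar J_\iota|$ obeys the same bound. The sum of $l$ such terms is at most $C\sqrt\gamma\min\{l,1/\gamma\}\le C\sqrt l$.

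\emph{The fluctuations.} For $0\le i<k$, let $J_k'$ be the size of action $k$ when $\xi_{k-i}$ is replaced by an independent copy. Then
\[
 P_{k,i}:=\E[J_k^\iota\mid\xi_1,\dots,\xi_{k-i}]-\E[J_k^\iota\mid\xi_1,\dots,\xi_{k-i-1}]=\E[J_k^\iota-(J_k')^\iota\mid\xi_1,\dots,\xi_{k-i}].
\]
The two possible values of \eqref{eq:chain} differ by $\gamma(a+b)$. After action $k-i$, the distance of the two books thus has $L^{2p}$ norm at most $C\gamma D$. By \eqref{eq:forget}, $\|P_{k,i}\|_p\le C\gamma e^{-\gamma i/(8p)}$ for $i\ge1$, while $\|P_{k,0}\|_p\le C$. These bounds have a sum over $i$ of at most $C$. For fixed $i$, the $P_{k,i}$ are martingale differences in $k$. By Burkholder's inequality, a sum of $l$ of them has norm at most $C\sqrt l\sup_k\|P_{k,i}\|_p$. Since $J_k^\iota-\E J_k^\iota=\sum_iP_{k,i}$, summing over $i$ completes the proof.
\end{proof}

\begin{theorem}[No rough limit under bounded imbalance]\label{thm:lower}
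Consider any sequence of event-driven markets with bounded imbalance, indexed by $m$, and let $\iota\in\{1,2\}$. Suppose that for some constants $C_m>0$,
\[
 \cX^m_t=\frac1{C_m}\sum_{t_k\le t}J_k^\iota\Longrightarrow\cX_t,
\]
where $\cX$ is continuous. Then almost surely $\cX$ is continuously differentiable, and $\cX'$ is locally H\"older continuous of every order below $1/2$.
\end{theorem}

The number of orders, the targets, $c$, $\gamma$, $\beta$, $\lambda_0$ and $\tau$ may all vary with $m$. In particular, every rescaling of time is covered. Together with Theorems~\ref{thm:main} and~\ref{thm:exact}, this shows that unbounded imbalance is exactly what event-driven markets must be allowed in order to have a rough limit.

\begin{proof}
We use the units of Lemma~\ref{lem:sums}, rescale $\beta$ and $C_m$ accordingly, and set $n=C_m/\bar J_\iota$.

Suppose first that $n$ is bounded along a subsequence. Since $D=b_0+\Phi(a_0)\le2b_0$, we have $J_0^-\ge1/2$ by \eqref{eq:sizebounds}. With probability $\PP(t_1\le t)/2$, the bid desk takes the first action by the time $t$, and $\cX^m$ has a jump whose size is bounded below. As $\cX$ is continuous, $\PP(t_1\le t)\to0$ for every $t$, and $\cX=0$.

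We may therefore assume that $n\to\infty$. For each $\iota\in\{1,2\}$, let $\Sigma^n_\iota$ interpolate linearly between the values $n^{-1/2}\sum_{i\le k}(J_i^\iota/\bar J_\iota-1)$ at the points $k/n$. Then
\begin{equation}\label{eq:Xi}
 \frac1{n\bar J_\iota}\sum_{k\le\cN(nu)}J_k^\iota=u+\frac{\Xi^n_\iota(u)}{\sqrt n},\qquad\Xi^n_\iota(u)=\frac{\cN(nu)-nu}{\sqrt n}+\Sigma^n_\iota\Bigl(\frac{\cN(nu)}n\Bigr).
\end{equation}
Lemma~\ref{lem:sums} gives $\|\Sigma^n_\iota(u)-\Sigma^n_\iota(v)\|_p\le C|u-v|^{1/2}$ for every $p$. By Kolmogorov's criterion, $\Sigma^n_\iota$ is tight, and its limits are locally H\"older continuous of every order below $1/2$. Moreover, $\Sigma^n_\iota$ is independent of $\cN$. Along a subsequence, we thus have $\Xi^n_1\Rightarrow\Xi=B+\Sigma$, where $B$ is a Brownian motion independent of such a limit $\Sigma$.

The left side of \eqref{eq:Xi} is nondecreasing in $u$ and tends to $u$ locally uniformly in probability. For the $\iota$ of the theorem, its value at $A^n_t=\Lambda(t)/n$ is $\cX^m_t$. Hence $A^n_t$ is tight, and $A^n-\cX^m\to0$ locally uniformly in probability. Along a further subsequence, $(A^n,\Xi^n_1)\Rightarrow(\cX,\Xi)$.

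Inserting \eqref{eq:Xi} with $\iota=1$ into \eqref{eq:clock}, we obtain
\[
 \alpha_0\,(A^n)'_t=\alpha_1+\alpha_2t+\alpha_3A^n_t+\alpha_4\,\Xi^n_1(A^n_t)
\]
with deterministic coefficients that depend on $m$ and do not all vanish. We normalize them so that $\max_i|\alpha_i|=1$ and pass to a subsequence along which they converge. Integrating in time and keeping the same names for the limits, we find
\[
 \alpha_0\,\cX_t=\int_0^t\bigl(\alpha_1+\alpha_2t'+\alpha_3\cX_{t'}+\alpha_4\,\Xi(\cX_{t'})\bigr)\,dt' .
\]
If $\alpha_0\ne0$, then $\cX$ is continuously differentiable, and $\cX'$ inherits the H\"older continuity of $\Xi$. If $\alpha_0=0$, the integrand vanishes identically, and its value at zero gives $\alpha_1=0$. If also $\alpha_4=0$, then $\alpha_3\ne0$ and $\cX$ is linear.

In the remaining case, $\alpha_4\ne0$ and
\[
 \alpha_4\,\Xi(u)=-\alpha_3u-\alpha_2\inf\{t:\cX_t\ge u\}\qquad\text{for }u<\sup_t\cX_t .
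\]
On the event $\{\cX\ne0\}$, the path $\Xi$ therefore has bounded variation near zero. For a fixed function $g$, however, $B+g$ has this property with probability zero. Otherwise the difference of two independent Brownian motions would have it with positive probability. Conditioning on $\Sigma$, we conclude that $\cX=0$ almost surely.
\end{proof}

\section{Conclusion}

In the protocol of \cite{Ram26}, two desks with one horizon attain every Hurst parameter in $(0,1/2)$, without freezing the book. The memory comes from orders reflected at the touch, and the shape of their ladder sets the law of the volatility. At bounded imbalance this memory already gives small rough fluctuations of the log-variance. For two desks that ignore trends and let the mid price settle between actions, rough fluctuations of order one require a diverging imbalance, and any rate of divergence suffices.

Our markets are tuned examples. The mid price is monotone, and the ladder holds a volume that is exponentially small in the imbalance, so we do not propose them as a description of real books. We leave open whether the lower bound extends to frequent actions or to more desks, and whether one horizon can give rough volatility to a mid price that is itself a martingale in the limit.

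\end{document}
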